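\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}

\title{Sharp Error Bounds and Optimal Truncation for Enriched Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enriched Dirichlet process mixture (EDPM) models are often fitted by replacing the prior with a finite one that has $N$ outer components, each with $M$ inner components. Burns and Daniels bounded the resulting $\mathcal L_1$ error in the marginal density of $n$ observations. We determine the worst-case error up to constant factors, uniformly in $n$, $N$ and $M$. At a level with concentration parameter $a$, it decays geometrically with ratio $a/(a+2)$, whereas their bound has ratio $a/(a+1)$. We also find the exact limit of the error as $n$ grows, which is Gaussian in $N$ and Gumbel in $M$. The geometric rate and the leading terms of the required truncation values are sharp even for the conjugate EDPM of normals. Finally, we construct a moment-matched truncation of the same size whose error decays faster than any geometric rate. Among all choices of $N\times M$ weights, it is optimal up to a constant factor when $N,M=O(\log n)$, and it has the optimal error exponent for larger $N,M=n^{o(1)}$.

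\noindent Keywords: Bayesian nonparametrics, random partition, stick-breaking, total variation
\end{abstract}

\section{Introduction}

Dirichlet process mixture (DPM) models give a flexible joint distribution for a response and its predictors. The enriched Dirichlet process mixture (EDPM) \cite{wade11,wade14} nests clusters of predictors inside clusters of regression parameters, so that numerous predictors do not fragment the regression. Burns and Daniels \cite{bd} truncated both levels of this prior and bounded the error of doing so. In this paper we find the true order of that error. We then ask how small the error can be for any choice of weights on the same number of atoms, and construct weights that attain this limit.

\subsection{Dirichlet Process Truncation Approximation}

The stick-breaking weights \cite{seth} with concentration $a$, called GEM$(a)$ weights, are $p_k=V_k\prod_{h<k}(1-V_h)$ with $V_k\stackrel{iid}{\sim}Beta(1,a)$. Truncation at $N$ sets $V_N=1$. Ishwaran and James \cite{ij01,ij02} bounded the $\mathcal L_1$ error of the marginal density by four times the probability that some observation has a label of at least $N$. They approximated this bound by $4ne^{-(N-1)/a}$. Campbell et al.\ \cite{camp} reduced the factor four to two, which gives the closed form $2n\{a/(a+1)\}^{N-1}$. Dong \cite{dong} observed that the exponential approximation can lie far below the bound it approximates.

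In the other direction, Nguyen et al.\ \cite{nguyen} obtained worst-case lower bounds for finite approximations by using a degenerate kernel and counting clusters. We borrow that device, as well as the idea of comparing marginal densities through partition laws \cite{iz}. For data from a fixed finite location mixture, Ascolani \cite{asc} showed that order $\log n$ components suffice to reproduce the posterior of the labels, and are necessary when $a$ is large.

\subsection{Enriched Dirichlet Process}

Write $\alpha=\alpha^\theta$ and $\beta=\alpha^\psi$ for the concentration parameters of the enriched Dirichlet process (EDP). The EDPM is
\begin{gather*}
y_i\mid x_i,\theta_i\sim f_y(\cdot\mid x_i,\theta_i),\qquad x_i\mid\psi_i\sim f_x(\cdot\mid\psi_i),\\
(\theta_i,\psi_i)\mid P\stackrel{iid}{\sim}P=\sum_{k}\sum_{j}p_k^\theta\,p_{j|k}^\psi\,\delta_{\theta_k^*,\psi_{j|k}^*}.
\end{gather*}
The atoms are $\theta_k^*\stackrel{iid}{\sim}P_{0\theta}$ and, given these, $\psi^*_{j|k}\stackrel{ind}{\sim}P_{0\psi|\theta}(\cdot\mid\theta_k^*)$. The sequence $(p_k^\theta)_k$ is GEM$(\alpha)$ and each $(p^\psi_{j|k})_j$ is GEM$(\beta)$. These sequences are independent of one another and of the atoms.

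Let $m_\infty$ be the marginal density of $n$ observations, and let $m_{NM}$ be the marginal density when the two levels are truncated at $N$ and $M$. Theorem 1 of \cite{bd} states that
\begin{equation}\label{old}
\|m_{NM}-m_\infty\|_1\le4\Bigg[1-E\Bigg\{\Bigg(\sum_{k=1}^{N-1}p_k^\theta\sum_{j=1}^{M-1}p_{j|k}^\psi\Bigg)^n\Bigg\}\Bigg],
\end{equation}
and approximates the right side by
\begin{equation}\label{approx}
4n\left[e^{-(N-1)/\alpha}+e^{-(M-1)/\beta}\left(1-e^{-(N-1)/\alpha}\right)\right].
\end{equation}
Bhadra and Daniels \cite{bhadra} extended both expressions to inner truncation values $M_k$ that vary with $k$. For fixed $n$, the right side of \eqref{old} has exact order $\{\alpha/(\alpha+1)\}^N+\{\beta/(\beta+1)\}^M$.

Section 2 gives matching upper and lower bounds for the error and its limit in large samples. Section 3 treats the EDPM of normals. Section 4 introduces the moment-matched truncation and establishes its optimality. Section 5 discusses the scope of the results. All proofs are in Appendix A.

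\section{Error of the EDP Truncation Approximation}

Throughout, $n\ge2$ and $L=\log n$. The worst-case error is
\[
\Delta=\sup_{f_y,f_x,P_0}\|m_{NM}-m_\infty\|_1 .
\]
This is the best possible bound that, like \eqref{old}, does not involve the kernels or the base measure $P_0$.

Let $(K_i,J_i)$ be the label of the atom drawn by observation $i$ under the EDP. Observations with equal $K_i$ form a $\theta$-cluster, and those with equal $(K_i,J_i)$ form a $\psi$-cluster. Together these clusters form the \emph{nested partition}, and the law of the data depends on the labels only through it. A lone observation beyond the truncation is moved to the last atom, where it is still alone, so it causes no error. The relevant event is therefore $\cC=\cC_\theta\cup\cC_\psi$, where
\begin{align*}
\cC_\theta&=\{K_i,K_{i'}\ge N\text{ for some }i\ne i'\},\\
\cC_\psi&=\{K_i=K_{i'}\text{ and }J_i,J_{i'}\ge M\text{ for some }i\ne i'\}.
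\end{align*}
For $a>0$, let $G_1,G_2,\ldots$ be independent with $\Pr(G_i\ge s)=\{a/(a+i)\}^s$ for $s=0,1,\ldots$, and put $S_n^a=G_2+\cdots+G_n$.

\begin{theorem}\label{main}
Let $\kappa=\max\{\alpha,2/(\alpha+1)\}$ and
\[
\cR=\Pr(S_n^\alpha\ge N-1)+\frac\kappa\beta\,E(S_n^\beta-M+1)_+ .
\]
There is a constant $c>0$, depending only on $\alpha$ and $\beta$, such that for all $n\ge2$ and $N,M\ge1$,
\[
c\min\{1,\cR\}\ \le\ \Delta\ \le\ 2\Pr(\cC)\ \le\ 2\cR .
\]
\end{theorem}

The right side of \eqref{old} is four times the probability that some $K_i\ge N$ or some $J_i\ge M$, so $2\Pr(\cC)$ is always at most half of it. For fixed $n$ the gain is exponential in the truncation values. To see this, put $\rho_a=a/(a+2)$. Conditioning on $G_3,\ldots,G_n$ gives, as $s\to\infty$,
\begin{equation}\label{tail}
\rho_a^{-s}\Pr(S_n^a\ge s)=E\rho_a^{-\min\{s,\,G_3+\cdots+G_n\}}\ \uparrow\ \prod_{i=3}^n\frac{i}{i-2}=\binom n2 .
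\end{equation}

The next bound has this rate in closed form. It also covers the varying concentrations of \cite{bd} and the varying truncation values of \cite{bhadra}. Put $\epsilon_a(k)=\frac{a}{a+1}\rho_a^{k-1}$.

\begin{corollary}\label{closed}
Let the $k$th inner sequence have concentration $\beta(\theta_k^*)$ and be truncated at $M_k$. Put $\omega_k=2\rho_\alpha^{k-1}/\{(\alpha+1)(\alpha+2)\}$ for $k<N$, and $\omega_N=\rho_\alpha^{N-1}$. The $\mathcal L_1$ error is at most
\[
n(n-1)\Bigg[\epsilon_\alpha(N)+\sum_{k=1}^N\omega_k\,E\,\epsilon_{\beta(\theta_k^*)}(M_k)\Bigg].
\]
For fixed concentrations $\beta_k$ in place of $\beta(\theta_k^*)$, the same holds with $\epsilon_\alpha(N)$ replaced by $\rho_\alpha^{N-1}$. For constant $\beta$ and $M$,
\begin{equation}\label{new}
\Delta\le n(n-1)\left[\epsilon_\alpha(N)+\left\{\frac1{\alpha+1}+\epsilon_\alpha(N)\right\}\epsilon_\beta(M)\right].
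\end{equation}
\end{corollary}

By Theorem \ref{main} and \eqref{tail}, the ratios $\rho_\alpha,\rho_\beta$ in \eqref{new} are optimal, and so is the order $n^2$ of the factor in front of them.

For a numerical comparison we use the rigorous closed form of \eqref{old}, halved as in \cite{camp}:
\begin{equation}\label{first}
2n\left[\{\alpha/(\alpha+1)\}^{N-1}+\{\beta/(\beta+1)\}^{M-1}\right].
\end{equation}
One example in \cite{bd} has $n=200$, $\alpha=\beta=3$ and $N=M=50$. There \eqref{first} is $6.0\times10^{-4}$ and \eqref{new} is $5.0\times10^{-7}$. Table \ref{tab} compares the truncation values certified by the two bounds.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{2}{c}{$n=200$}&\multicolumn{2}{c}{$n=1{,}000$}&\multicolumn{2}{c}{$n=2{,}000$}\\
$\alpha=\beta$&\eqref{first}&\eqref{new}&\eqref{first}&\eqref{new}&\eqref{first}&\eqref{new}\\
\midrule
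0.5&12&11&13&13&14&13\\
1.5&24&19&27&23&28&25\\
3&41&31&46&37&49&40\\
\bottomrule
\end{tabular}
\caption{Smallest common value $N=M$ for which each bound is below 0.01.}\label{tab}
\end{table}

The improvement carries over to the posterior.

\begin{corollary}\label{post}
Let $\pi_{NM}$ and $\pi_\infty$ be the joint posteriors of the nested partition and $(\theta_i,\psi_i)_{i\le n}$ under the two priors. Then
\[
\int\|\pi_{NM}(\cdot\mid\mathbf y,\mathbf x)-\pi_\infty(\cdot\mid\mathbf y,\mathbf x)\|_1\,m_\infty(\mathbf y,\mathbf x)\,d(\mathbf y,\mathbf x)\le2\Delta .
\]
\end{corollary}

This rate is not available for the labels themselves, which are treated in Corollary 2 of \cite{bd}. For them the integral is at least $\Pr(K_1>N)=\{\alpha/(\alpha+1)\}^N$.

We next compare the truncation with all other approximations of its size. Keep the atoms, but let the probability vectors $(p_k^\theta)_{k\le N}$ and $(p^\psi_{j|k})_{j\le M}$ have any joint law, independent of the atoms. Let $\Delta^*$ be the infimum of the worst-case error over these laws. Under the EDP, let $\cO_\theta$ be the event that there are more than $N$ $\theta$-clusters, and $\cO_\psi$ the event that some $\theta$-cluster contains more than $M$ $\psi$-clusters. No $N\times M$ array can produce $\cO=\cO_\theta\cup\cO_\psi$, so Lemma \ref{red} in Appendix A gives
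\begin{equation}\label{chain}
2\Pr(\cO)\le\Delta^*\le\Delta\le2\Pr(\cC).
\end{equation}

\begin{theorem}\label{profile}
Fix $u,v\in\mathbb R$, and let $n\to\infty$ with
\[
N=\alpha L+(u+o(1))\sqrt{\alpha L},\qquad
M=\beta L+\sqrt{\beta L\,(\log L-2\log\log L+2v+o(1))}.
\]
Then all four quantities in \eqref{chain} converge to
\[
2\left[1-\Phi(u)\exp\left\{-\frac{\alpha e^{-v}}{\sqrt{2\pi\beta}}\right\}\right],
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

Thus, at a fixed tolerance, no choice of weights is asymptotically better than ordinary truncation. The inner level needs a wider margin than the outer one because many $\theta$-clusters have a chance to overflow.

Holding \eqref{approx} below a fixed tolerance permits $N=\alpha L+O(1)$ and $M=\beta L+O(1)$. For these values $\Delta$ tends to its maximum, 2. This follows by letting $v\to-\infty$, since $\Pr(\cO)$ is nonincreasing in $M$.

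\section{Truncation Error for the EDPM of Normals}

A worst-case bound could be pessimistic for a smooth kernel, so we now examine the model fitted in \cite{bd}. The response follows a normal linear regression with an intercept and a normal--inverse gamma base measure. The covariates are conditionally independent with $x_{il}\sim N(\mu_l,\tau_l)$. Under the base measure, $\mu_l\mid\tau_l\sim N(m_l,\tau_l/c_l)$ and $\tau_l\sim IG(a_x,b_x)$, independently over $l$ and of $\theta$. For $u,v\in[0,\infty]$, put
\[
\Lambda(u,v)=\int_0^u\int_0^v(1-s-t)_+^{a_x}\,dt\,ds .
\]

\begin{theorem}\label{normal}
Consider the EDPM of normals with fixed hyperparameters.
\begin{enumerate}
\item[(i)] There is $c>0$ such that $\|m_{NM}-m_\infty\|_1\ge c(\rho_\alpha^N+\rho_\beta^M)$ for all $n\ge2$ and $N,M\ge1$.
\item[(ii)] Let $n\to\infty$ with $N/(\alpha L)\to u$ and $M/(\beta L)\to v$. If $\min\{u,v\}>1$, then $\|m_{NM}-m_\infty\|_1\to0$. If $\min\{u,v\}<1$, then
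\[
\liminf_{n\to\infty}\|m_{NM}-m_\infty\|_1\ge2\left(e^{-\Lambda(u,v)}-e^{-\Lambda(1,1)}\right)>0 .
\]
\end{enumerate}
\end{theorem}

Part (i) shows that \eqref{approx} is not an upper bound for the actual error. For example, at $\alpha=\beta=0.5$ and fixed $n$, the error has order $5^{-\min\{N,M\}}$, while \eqref{approx} has the smaller order $e^{-2\min\{N,M\}}$.

\section{Moment-Matched Truncation Approximation}

Ordinary truncation gives the remaining stick to one atom, which is harmless if at most one observation falls there. We now divide the remaining stick among finitely many atoms so that up to $r$ observations can fall there without error. Let $H_r=\sum_{i\le r}1/i$ and $\ell_a(r)=r\lceil aH_r\rceil$.

\begin{lemma}\label{match}
For every $a>0$ and integer $r\ge1$, there is a random probability vector $W^{a,r}$ of length $\ell_a(r)$ with the following property. For each $m\le r$, the partition generated by $m$ draws from $W^{a,r}$ has the same law as the partition generated by $m$ draws from GEM$(a)$ weights.
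\end{lemma}

The construction is explicit and applies Gaussian quadrature to the L\'evy measure of the gamma process. Replacing a L\'evy measure by a finite one with matching moments is a known simulation technique \cite{tankov}. Here we must also bound the number of atoms and keep the match after normalization.

Let $N\ge\ell_\alpha(r)$ and $M\ge\ell_\beta(r')$. At the outer level, keep the first $N-\ell_\alpha(r)$ weights and divide the remaining mass in the proportions of an independent $W^{\alpha,r}$. In each inner sequence, keep the first $M-\ell_\beta(r')$ weights and divide the rest by an independent copy of $W^{\beta,r'}$. Let $\Delta_{r,r'}$ be the worst-case error of this $N\times M$ prior.

\begin{theorem}\label{opt}
\begin{enumerate}
\item[(i)] If $r,r'\ge n$, then $\Delta_{r,r'}=0$. In general, for $0<t\le r+1$ and $0<t'\le r'+1$,
\[
\Delta_{r,r'}\le2n^t\left(\frac\alpha{\alpha+t}\right)^{N-\ell_\alpha(r)}+2\left(1+\frac\alpha{t'}\right)n^{t'}\left(\frac\beta{\beta+t'}\right)^{M-\ell_\beta(r')}.
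\]
\item[(ii)] For every $A>0$ there are $r$, $C$ and $n_0$, depending only on $A,\alpha,\beta$, such that
\[
2\Pr(\cO)\le\Delta^*\le\Delta_{r,r}\le C\Pr(\cO)
\]
whenever $n\ge n_0$, $\ell_\alpha(r)\le N\le AL$ and $\ell_\beta(r)\le M\le AL$.
\item[(iii)] Let $n\to\infty$ with $N,M=n^{o(1)}$, $\liminf N/(\alpha L)>1$ and $\liminf M/(\beta L)>1$. Put $\cI(k,\mu)=k\log(k/\mu)-k+\mu$, $r=\lceil N/L-\alpha\rceil$ and $r'=\lceil M/L-\beta\rceil$. Then
\[
-\log\Delta^*\ \sim\ -\log\Delta_{r,r'}\ \sim\ \min\{\cI(N,\alpha L),\,\cI(M,\beta L)\}.
\]
\end{enumerate}
\end{theorem}

By part (ii), the smallest attainable error has the order of the probability that the sample does not fit into an $N\times M$ array. When $N/L$ and $M/L$ diverge, the exponent in part (iii) grows faster than linearly in $\min\{N,M\}$. In contrast, ordinary truncation has $-\log\Delta=O(\min\{N,M\})$ by Theorem \ref{normal}(i).

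\section{Discussion}

We have determined the order of the EDP truncation error for all sample sizes and truncation values. Ordinary truncation is asymptotically optimal at a fixed tolerance, and moment matching improves on it when high accuracy is required.

Sections 2 and 3 concern the prior of \cite{bd}, so their blocked Gibbs sampler needs no change. The prior of Section 4 needs a new update for the final block of weights, and we have not studied its cost. The nonasymptotic upper bounds in Theorem \ref{main}, Corollary \ref{closed} and Theorem \ref{opt}(i) may be integrated against priors on the concentration parameters, by convexity of the $\mathcal L_1$ norm. The lower bounds are proved only for fixed $\alpha$ and $\beta$. Like \eqref{old}, our results concern the marginal law of the data and do not give a guarantee for each individual dataset.

\section*{Appendix A. Proofs}

Write $D$ for total variation distance, which is half the $\mathcal L_1$ distance. Positive constants $c,C$ may change from line to line and never depend on $n$, $N$ or $M$. We use three known results.

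\begin{itemize}
\item \emph{Ewens' formula} \cite{ant}. A sample of $m$ labels from GEM$(a)$ weights generates a given partition with block sizes $m_1,\ldots,m_k$ with probability $a^k\prod_i(m_i-1)!/\{a(a+1)\cdots(a+m-1)\}$.
\item \emph{Independence of gaps} \cite[Theorem 1.1]{py}. These $m$ labels, in nonincreasing order, are jointly distributed as $(1+G_i+\cdots+G_m)_{i=1}^m$.
\item \emph{Nonuniform Berry--Esseen bound} \cite{bik}. Let $S$ be a sum of independent variables, with mean $\mu$ and variance $\sigma^2$. Let $\gamma$ be the sum of their third absolute central moments. Then $|\Pr(S\le\mu+\sigma x)-\Phi(x)|\le C\gamma\sigma^{-3}(1+|x|)^{-3}$ for all $x$, with $C$ absolute.
\end{itemize}

\begin{lemma}\label{red}
For any array of weights independent of the atoms, the worst-case error is $2D(Q,Q_\infty)$. Here $Q$ and $Q_\infty$ are the laws of the nested partition under that array and under the EDP.
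\end{lemma}

\begin{proof}
Given the labels, each $\theta$-cluster receives an independent draw from $P_{0\theta}$, and each $\psi$-cluster then receives a conditionally independent draw from $P_{0\psi|\theta}$. This mechanism depends only on the nested partition and is the same in both models. The joint laws of partition, parameters and data are therefore at distance $D(Q,Q_\infty)$, which gives the upper bound.

For the lower bound, let $P_0$ be uniform on a unit cube. Then the parameters almost surely determine the nested partition, so their laws are at distance $D(Q,Q_\infty)$. Let $(y_i,x_i)$ be $(\theta_i,\psi_i)$ plus independent normal noise of variance $\sigma^2$. As $\sigma\to0$, the laws of the data converge weakly to those of the parameters. The claim follows because $D$ is lower semicontinuous under weak convergence.
\end{proof}

Consider a sample of $m$ labels from GEM$(a)$ weights. Let $h_a(m,k)$ be the probability that at least two labels are $\ge k$. Let $g_a(m,k)$ be the probability of more than $k$ distinct labels. Let $d_a(m,k)$ be the total variation distance between the partition laws before and after truncation at $k$, which replaces each label by its minimum with $k$. All three vanish for $m=1$. Put $q_i=a/(a+i)$ and $I_i=1\{G_i>0\}$. By independence of gaps, for $m\ge2$,
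\[
h_a(m,k)=\Pr(S_m^a\ge k-1),\qquad g_a(m,k)=\Pr(I_1+\cdots+I_{m-1}\ge k).
\]

\begin{lemma}\label{one}
Fix $a>0$ and $k\ge1$, and omit them from the notation.
\begin{enumerate}
\item[(a)] Both $g$ and $h$ are nondecreasing, $g\le h$, and $h(m)/\{m(m-1)\}$ is nonincreasing for $m\ge2$.
\item[(b)] $d(m)\ge a\,h(m)/\{(a+1)(2a+5)\}$.
\item[(c)] $\sum_{m=2}^nh(m)/m=a^{-1}E(S_n-k+1)_+$.
\item[(d)] $\sum_{m=2}^n\{h(m)-g(m)\}/m\le a^{-1}(a+1)^2h(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both events persist when an observation is added. Among more than $k$ distinct labels, two are at least $k$, so $g\le h$. If two of $m+1$ labels are at least $k$, this remains true after deleting any one of the other $m-1$. By exchangeability, $(m+1)h(m)\ge(m-1)h(m+1)$.

(b) Let $m\ge2$ and $s=k-1$. Given $G_i>0$, the variable $G_i$ has the law of $1+G_i$. Applying this to $G_2$ gives, for every integer $j$,
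\begin{equation}\label{shift}
\Pr(S_m\ge j)\ge q_2\Pr(S_m\ge j-1).
\end{equation}
Let $X$ and $X'$ count the singleton blocks before and after truncation. Truncation only merges blocks, so $X'\le X$. The event $F=\{S_m\ge s,\ G_1>0\}$ has probability $q_1h(m)$. On $F$, the largest label is a singleton and is merged with the second largest, so $X'<X$.

On $F$, neither of these two observations contributes to $X'$. The observation of rank $i$, for $3\le i<m$, contributes only if $G_{i-1},G_i>0$. The observation of rank $m\ge3$ contributes only if $G_{m-1}>0$. By memorylessness and \eqref{shift}, for $m\ge3$,
\[
E(X'\mid F)\le\sum_{i=3}^{m-1}\frac{q_{i-1}q_i}{q_2^2}+\frac{q_{m-1}}{q_2}
=a+2-\frac{(a+1)(a+2)}{a+m-1}\le a+2 .
\]
For $m=2$ we have $X'=0$ on $F$.

A nonnegative integer variable of mean $\mu$ has an atom of mass at least $1/(2\mu+1)$. Indeed, if its largest atom has mass $p$, adding an independent uniform variable on $(0,1)$ gives a density bounded by $p$, whence $\mu+1/2\ge1/(2p)$. Therefore, for some $j$,
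\[
d(m)\ge\Pr(X'\le j)-\Pr(X\le j)=\Pr(X'\le j<X)\ge\Pr(F,\ X'=j)\ge\frac{q_1h(m)}{2a+5}.
\]

(c) If $Z$ is integer valued, integrable and independent of $G_i$, then
\begin{equation}\label{step}
E(Z+G_i-s)_+-E(Z-s)_+=\frac ai\Pr(Z+G_i\ge s).
\end{equation}
Conditionally on $Z$, both sides equal $(a/i)q_i^{(s-Z)_+}$. Take $Z=S_{i-1}$, with $S_1=0$, and sum over $2\le i\le n$.

(d) Put $T_m=I_2+\cdots+I_m$, with $T_1=0$. In $E(S_n-s)_+$, replace the $G_i$ by $I_i$ one at a time. Let $Z\le S_n-G_i$ be the sum of the other terms when $G_i$ is replaced. By \eqref{step} and \eqref{shift}, the decrease at this step is
\[
q_i\{E(Z+1+G_i-s)_+-E(Z+1-s)_+\}\le\frac{aq_i}{i}\Pr(S_n\ge s-1)\le\frac{a(a+2)}{i^2}h(n).
\]
Since $\sum_{i\ge2}i^{-2}<1$, we obtain $E(S_n-s)_+\le E(T_n-s)_++a(a+2)h(n)$. Moreover,
\begin{align*}
E(T_n-s)_+&=\Pr(T_n\ge k)+E(T_n-k)_+\\
&=\Pr(T_n\ge k)+\sum_{m=2}^nq_m\Pr(T_{m-1}\ge k)\le h(n)+a\sum_{m=2}^n\frac{g(m)}m .
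\end{align*}
Combining these inequalities with (c) proves (d).
\end{proof}

From now on, $h(m)=h_\beta(m,M)$ and $g(m)=g_\beta(m,M)$. Let $(n_b)_b$ be the sizes of the $\theta$-clusters under the EDP. By Ewens' formula, the expected number of $\theta$-clusters of size $m$ is
\begin{equation}\label{w}
w_m=\frac\alpha m\prod_{i=0}^{m-1}\frac{n-i}{n-i-1+\alpha},\qquad1\le m\le n .
\end{equation}
Put $B=\sum_mw_mh(m)$, $U=\sum_mw_mg(m)$ and $T=\beta^{-1}E(S_n^\beta-M+1)_+$.

\begin{lemma}\label{two}
\begin{enumerate}
\item[(a)] $B$ lies between $\alpha T$ and $2T/(\alpha+1)$, and $|B-\alpha T|\le Ch(n)$.
\item[(b)] $0\le B-U\le Ch(n)$.
\item[(c)] $\Pr(\cO_\psi)\ge\frac12\min\{1,U\}$ and $\operatorname{Var}\{\sum_bh(n_b)\}\le h(n)B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{one}(c), $T=\sum_mh(m)/m$. Suppose $\alpha\ge1$. Then $mw_m$ is nonincreasing and at most $\alpha$, so $B\le\alpha T$. Counting pairs in a common cluster gives $\sum_mm(m-1)w_m=n(n-1)/(\alpha+1)$. Hence the average of $mw_m$ with weights $m-1$ is $2/(\alpha+1)$. Apply Chebyshev's sum inequality, with these weights, to the nonincreasing sequences $mw_m$ and $h(m)/\{m(m-1)\}$. It gives $B\ge2T/(\alpha+1)$. If $\alpha\le1$, then $mw_m$ is nondecreasing and at least $\alpha$, and both inequalities reverse.

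In either case $w_m-\alpha/m$ has constant sign. Since $\sum_mw_m$ is the expected number of $\theta$-clusters,
\[
|B-\alpha T|\le h(n)\left|\sum_{m=1}^n\left(\frac\alpha{\alpha+m-1}-\frac\alpha m\right)\right|\le Ch(n).
\]

(b) For $m\le n/2$, the product in \eqref{w} is at most $n/(n-m)\le2$. Also $\sum_{m>n/2}w_m\le1$. Thus $B-U\le2\alpha\sum_m\{h(m)-g(m)\}/m+h(n)$, and Lemma \ref{one}(d) applies.

(c) Let $\phi\ge0$ be nondecreasing, and let $E_m$ denote expectation for a sample of size $m$. Given that a specified set of size $m$ is a $\theta$-cluster, the other observations follow Ewens' formula for size $n-m$. Also $\sum_b\phi(n_b)$ cannot decrease when an observation is added. Hence
\[
E_n\sum_{b\ne b'}\phi(n_b)\phi(n_{b'})=\sum_mw_m\phi(m)\,E_{n-m}\sum_b\phi(n_b)\le\Big\{\sum_mw_m\phi(m)\Big\}^2 .
\]
The choice $\phi=h$ gives the variance bound. Now let $X$ count the $\theta$-clusters with more than $M$ $\psi$-clusters. The inner samples are independent given $(K_i)$, so the choice $\phi=g$ gives $EX^2\le U+U^2$, while $EX=U$. By the Cauchy--Schwarz inequality, $\Pr(X>0)\ge U/(1+U)$.
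\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We construct the truncated labels from the EDP labels. If $K_i<N$, use $(K_i,\min\{J_i,M\})$. Give all other observations the outer label $N$, and draw their inner labels from a fresh truncated GEM$(\beta)$ sequence. Outside $\cC$, the nested partition is unchanged. Lemma \ref{red} therefore gives $\Delta\le2\Pr(\cC)$. A union bound and Lemma \ref{two}(a) give $\Pr(\cC)\le h_\alpha(n,N)+B\le\cR$.

For the lower bound, let $Q_{NM}$ be the law of the truncated nested partition. Let $Q_{\infty M}$ be its law when only the inner level is truncated. Put $\delta_1=d_\alpha(n,N)$ and $\delta_2=D(Q_{\infty M},Q_\infty)$. Passing to the outer partition shows that $\Delta/2\ge\delta_1$. The laws $Q_{NM}$ and $Q_{\infty M}$ agree conditionally on the outer partition, so their distance is $\delta_1$. Hence also $\Delta/2\ge\delta_2-\delta_1$, and the two inequalities give
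\[
\Delta/2\ge(\delta_1+\delta_2)/3 .
\]
By Lemma \ref{one}(b), $\delta_1\ge c\Pr(S_n^\alpha\ge N-1)$.

We bound $\delta_2$ in two ways. First, $\cO_\psi$ is impossible under $Q_{\infty M}$, so $\delta_2\ge\frac12\min\{1,U\}$ by Lemma \ref{two}(c). Second, let $n_*$ be the size of the $\theta$-cluster of observation 1. Any two observations both belong to this cluster with probability at least $2/\{(\alpha+1)(\alpha+2)\}$. Keeping only this cluster and its inner partition, Lemma \ref{one}(a) and (b) give
\[
\delta_2\ge E\,d_\beta(n_*,M)\ge c\,Eh(n_*)\ge c\,h(n)\frac{E\{n_*(n_*-1)\}}{n(n-1)}\ge c'h(n).
\]
By Lemma \ref{two}(b), $\min\{1,B\}\le\min\{1,U\}+Ch(n)\le C'\delta_2$. Finally, $B\ge cT$ by Lemma \ref{two}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{closed}]
Two labels from GEM$(a)$ weights are both at least $k$ with probability $\rho_a^{k-1}$. Given this, they are distinct with probability $a/(a+1)$. Truncation at $k$ thus merges a given pair with probability $\epsilon_a(k)$.

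First truncate only the outer level. The atoms $\theta_k^*$, together with their inner weights and atoms, are i.i.d.\ over $k$. The law of the data given $(K_i)$ therefore depends only on the outer partition, and this step costs at most $\binom n2\epsilon_\alpha(N)$ in total variation. For fixed $\beta_k$, the cost is at most $\binom n2\rho_\alpha^{N-1}$ instead, because a lone observation with $K_i\ge N$ has an independent $P_0$ parameter in both models.

Next truncate the inner level, keeping the outer labels and atoms. Given these, the law of the data depends only on the inner partitions. A given pair is merged inside cluster $k$ with probability $E\{(p_k^\theta)^2\}\,E\epsilon_{\beta(\theta_k^*)}(M_k)$, and $E\{(p_k^\theta)^2\}=\omega_k$. Sum over pairs and clusters, and multiply by two. For \eqref{new}, use $\sum_k\omega_k=1/(\alpha+1)+\epsilon_\alpha(N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{post}]
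At each $(\mathbf y,\mathbf x)$,
\[
m_\infty\|\pi_{NM}-\pi_\infty\|_1\le\|m_{NM}\pi_{NM}-m_\infty\pi_\infty\|_1+|m_{NM}-m_\infty| .
\]
By Lemma \ref{red} and its proof, each term on the right integrates to at most $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
Both $S_n^a$ and $I_1+\cdots+I_{n-1}$ have mean and variance $aL+O(1)$. In both cases the third absolute central moments of the terms sum to $O(L)$. The Berry--Esseen bound shows that $\Pr(\cC_\theta)$ and $\Pr(\cO_\theta)$ tend to $1-\Phi(u)$, and that $h(n)\to0$. Since $\cO_\theta\subset\cC_\theta$ and $\cO_\psi\subset\cC_\psi$, Lemma \ref{two}(b) gives
\[
\Pr(\cC\setminus\cO)\le\Pr(\cC_\theta)-\Pr(\cO_\theta)+B-U\to0 .
\]
It remains to find the limit of $\Pr(\cC)$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $S_n^\beta$, and put $x=(M-1-\mu)/\sigma$. Then $x\to\infty$ and $x^2=\log L-2\log\log L+2v+o(1)$. Integrating the nonuniform bound gives
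\begin{align*}
E(S_n^\beta-M+1)_+&=\sigma\int_x^\infty\{1-\Phi(t)\}\,dt+O(x^{-2})\\
&=(1+o(1))\frac{\sigma e^{-x^2/2}}{\sqrt{2\pi}\,x^2}+o(1)\ \longrightarrow\ e^{-v}\sqrt{\frac\beta{2\pi}} .
\end{align*}
By Lemma \ref{two}(a), $B\to\lambda:=\alpha e^{-v}/\sqrt{2\pi\beta}$. By Lemma \ref{two}(c), $\sum_bh(n_b)\to\lambda$ in probability. Each term is at most $h(n)\to0$, so
\[
\Pr(\cC_\psi^c\mid K_1,\ldots,K_n)=\prod_b\{1-h(n_b)\}\to e^{-\lambda}
\]
in probability. The event $\cC_\theta$ is determined by $K_1,\ldots,K_n$. Hence $\Pr(\cC^c)\to\Phi(u)e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
(i) For a set $A$, let $\phi(\theta,\psi)=\Pr\{(y,x)\in A\mid\theta,\psi\}$. Under $P_0$, put $v_1=\operatorname{Var}E(\phi\mid\theta)$ and $v_2=E\operatorname{Var}(\phi\mid\theta)$. Under either prior, observations 1 and 2 both lie in $A$ with probability
\[
(E\phi)^2+\Pr(K_1=K_2)\left\{v_1+v_2\Pr(J_1=J_2\mid K_1=K_2)\right\}.
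\]
Truncation raises the first probability from $1/(\alpha+1)$ by $\epsilon_\alpha(N)$, and raises the second by $\epsilon_\beta(M)$. The error is therefore at least $v_1\epsilon_\alpha(N)+v_2\epsilon_\beta(M)/(\alpha+1)$. If $A=\{y>0\}$, then $E(\phi\mid\theta)$ is strictly increasing in the intercept, so $v_1>0$. If $A$ is the set where the first covariate is positive, then $v_2>0$. Averaging the two bounds proves (i).

(ii) The probability $\Pr(\cC)$ is nonincreasing in $N$ and $M$. The case $\min\{u,v\}>1$ thus follows from Theorem \ref{profile}, on letting its two parameters tend to $+\infty$.

For the other case we use the largest value of the first covariate. Put $c_0=b_x^{a_x}/\Gamma(a_x+1)$. Then $\Pr(\tau_1>t)\le c_0t^{-a_x}$ for all $t>0$, and the ratio of the two sides tends to one as $t\to\infty$. Define $t_n$ by $t_n^{a_x}=c_0\alpha\beta L^2$, and let
\[
A_n=\Big\{\max_{i\le n}x_{i1}\le m_1+\sqrt{2Lt_n}\Big\}.
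\]
Let $n_{kj}$ count the observations with label $(k,j)$ in the truncated model. Given the labels, $A_n$ has probability $\prod_{k,j}\{1-\eta_n(n_{kj})\}$. Here $\eta_n(0)=0$ and, for $m\ge1$,
\[
\eta_n(m)=\Pr(\tau_1Y_m>t_n),\qquad Y_m=\frac1{2L}\Big(\frac{Z_0}{\sqrt{c_1}}+\max_{1\le i\le m}Z_i\Big)_+^2 ,
\]
where the $Z_i$ are standard normal and independent of each other and of $\tau_1$.

Along any sequence with $1\le m\le n$ and $(\log m)/L\to\gamma$, we have $Y_m\to\gamma$ in probability. Also $Y_m\le Y_n$, and every moment of $Y_n$ is bounded in $n$ by the Gaussian tail bound. Conditioning on $Y_m$ and using uniform integrability gives $\alpha\beta L^2\eta_n(m)\to\gamma^{a_x}$. Passing to subsequences, we conclude that
\begin{equation}\label{eta}
\max_{1\le m\le n}\left|\alpha\beta L^2\eta_n(m)-\{(\log m)/L\}^{a_x}\right|\to0 .
\end{equation}

For $s,t>0$, put $k=\lceil s\alpha L\rceil$, $j=\lceil t\beta L\rceil$ and $F_n(s,t)=\alpha\beta L^2\eta_n(n_{kj})$. Then $\sum_{k,j}\eta_n(n_{kj})=\iint F_n$. If $s>u$ or $t>v$, then $F_n(s,t)=0$ for large $n$. If $s<u$ and $t<v$, the law of large numbers gives $-L^{-1}\log(p_k^\theta p_{j|k}^\psi)\to s+t$ in probability. Given the weights, $n_{kj}$ is binomial, so $L^{-1}\log\max\{n_{kj},1\}\to(1-s-t)_+$ in probability. By \eqref{eta}, $F_n$ is uniformly bounded and $F_n(s,t)\to(1-s-t)_+^{a_x}$ in mean. For $L\ge1$ we also have
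\[
EF_n(s,t)\le C\Pr(n_{kj}>0)\le C\min\Big\{1,\ n\Big(\frac\alpha{\alpha+1}\Big)^{k-1}\Big(\frac\beta{\beta+1}\Big)^{j-1}\Big\}\le C'e^{-c(s+t)} .
\]
By dominated convergence, $\iint F_n\to\Lambda(u,v)$ in mean. Since $\max_{m\le n}\eta_n(m)\to0$, it follows that $\Pr(A_n)\to e^{-\Lambda(u,v)}$.

The same argument with $u=v=\infty$ applies to the EDP and gives the limit $e^{-\Lambda(1,1)}$. Finally, $\Lambda(u,v)<\Lambda(1,1)$ when $\min\{u,v\}<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{match}]
Let $\xi_1,\ldots,\xi_r>0$ be the zeros of the Laguerre polynomial $\mathsf L_r(x)=\sum_{j=0}^r\binom rj(-x)^j/j!$. Gaussian quadrature \cite[Section 3.4]{szego} provides weights $\lambda_i>0$ such that $\sum_i\lambda_i\phi(\xi_i)=\int_0^\infty\phi(x)e^{-x}dx$ for every polynomial $\phi$ of degree less than $2r$. Taking $\phi(x)=\{1-\mathsf L_r(x)\}/x$ gives
\[
\sum_i\frac{\lambda_i}{\xi_i}=\sum_{j=1}^r\binom rj\frac{(-1)^{j-1}}j=H_r .
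\]
Let $X_1,X_2,\ldots$ be i.i.d., equal to $\xi_i$ with probability $\lambda_i/(\xi_iH_r)$. Then $EX_1^j=(j-1)!/H_r$ for $1\le j\le r$.

Independently, take $b=\lceil aH_r\rceil$ independent uniform permutations of $\{1,\ldots,r\}$. Retain each of their fixed points independently with probability $aH_r/b$, and let $\nu\le rb=\ell_a(r)$ be the number retained. The number of fixed points of one permutation has $k$th factorial moment one for $k\le r$. Thinning and summing over the permutations gives
\[
E\{\nu(\nu-1)\cdots(\nu-k+1)\}=(aH_r)^k,\qquad k\le r .
\]

Put $Z=X_1+\cdots+X_\nu$, and reweight the joint law of $(\nu,X_1,X_2,\ldots)$ by $Z^r/EZ^r$. Under the new law $Z>0$. Let $W^{a,r}$ be $(X_1/Z,\ldots,X_\nu/Z)$, padded with zeros. The weight $Z^r$ cancels the normalization of $r$ draws. A given partition of these draws with block sizes $r_1,\ldots,r_k$ therefore has probability
\[
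\frac{E\{\nu(\nu-1)\cdots(\nu-k+1)\}\prod_iEX_1^{r_i}}{EZ^r}=\frac{a^k\prod_i(r_i-1)!}{EZ^r},
\]
with expectations taken under the original law. This is proportional to Ewens' formula and hence equal to it. Restricting to the first $m$ draws gives the claim for $m\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Let $f_a(m,k,r)$ be the probability that more than $r$ of $m$ labels from GEM$(a)$ weights exceed $k-\ell_a(r)$. The normalized weights beyond that index are again GEM$(a)$ and are independent of the earlier weights. By Lemma \ref{match}, the original and modified partitions can be coupled to agree whenever at most $r$ observations fall there. Modify the inner level first and then the outer level. Lemma \ref{red} and the triangle inequality give
\begin{equation}\label{fail}
\Delta_{r,r'}/2\le f_\alpha(n,N,r)+\sum_mw_mf_\beta(m,M,r').
\end{equation}

(i) The right side of \eqref{fail} vanishes if $r,r'\ge n$. In general, given the weights, more than $r$ of the $n$ observations fall in a set of mass $R$ with probability at most $\min\{1,(nR)^{r+1}\}\le(nR)^t$. The mass remaining after $j$ GEM$(a)$ weights has $t$th moment $\{a/(a+t)\}^j$. This bounds the first term.

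The second term is the expected number of $k$ for which more than $r'$ observations have $K_i=k$ and $J_i>M-\ell_\beta(r')$. Apply the same estimate for each $k$, and use
\[
\sum_kE(p_k^\theta)^{t'}\le\sum_{k\ge1}\left(\frac\alpha{\alpha+t'}\right)^{k-1}=1+\frac\alpha{t'} .
\]

(ii) Let $1\le k<m$, $Y=I_1+\cdots+I_{m-1}$ and $\mu=\sum_{i=k}^{m-1}a/i$. We have $\Pr(Y=s)=e_s\prod_{i<m}(1+a/i)^{-1}$, where $e_s$ is the $s$th elementary symmetric polynomial in the numbers $a/i$, $i<m$. For $s\le k$, deleting any $s-1$ of these numbers leaves a sum of at least $\mu$. Hence $se_s\ge\mu e_{s-1}$, that is,
\begin{equation}\label{ratio}
s\Pr(Y=s)\ge\mu\Pr(Y=s-1),\qquad1\le s\le k .
\end{equation}

Put $z=1+3A/\min\{\alpha,\beta\}$ and $r=\lceil z\max\{\alpha,\beta\}\rceil$. Let $a\in\{\alpha,\beta\}$, $\ell_a(r)\le k\le AL$ and $\sqrt n\le m\le n$. For large $n$ we have $\mu\ge aL/3$. Then \eqref{ratio} gives $\Pr(Y\ge s-1)\le z\Pr(Y\ge s)$ for all integers $s\le k$. Therefore
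\[
\Pr(Y\ge k-j)\le z^jg_a(m,k),\qquad j\ge0 .
\]
Write $G_i=\zeta_i+2G_i'$ with $\zeta_i\in\{0,1\}$. Since $G_i$ is geometric, $\zeta_i$ and $G_i'$ are independent and $\Pr(G_i'\ge j)=q_i^{2j}$. Also $\zeta_i\le I_i$, so $\sum_{i=r+1}^m\zeta_i\le Y+1$. By independence of gaps, and conditioning on the $G_i'$,
\[
f_a(m,k,r)=\Pr\Big(\sum_{i=r+1}^mG_i\ge k-\ell_a(r)\Big)\le z^{\ell_a(r)+1}g_a(m,k)\prod_{i>r}\frac{1-q_i^2}{1-q_i^2z^2}\le Cg_a(m,k).
\]
The product is finite because $q_iz<1$ for $i>r$ and $\sum_iq_i^2<\infty$. In particular, the first term of \eqref{fail} is at most $C\Pr(\cO_\theta)$.

By \eqref{w}, $mw_m\to\alpha$ uniformly over $m\le n^{3/4}$. Hence $\sum_{m<\sqrt n}w_m\le C\sum_{m\ge\sqrt n}w_m$ for large $n$. Since $f_\beta$ is nondecreasing in $m$,
\[
\sum_mw_mf_\beta(m,M,r)\le C\sum_{m\ge\sqrt n}w_mf_\beta(m,M,r)\le C'U .
\]
As $\Delta_{r,r}\le2$, we obtain $\Delta_{r,r}\le C[\Pr(\cO_\theta)+\min\{1,U\}]$. By Lemma \ref{two}(c), this is at most $3C\Pr(\cO)$. The other inequalities follow from \eqref{chain} and the definition of $\Delta^*$.

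(iii) Let $(a,k)$ be $(\alpha,N)$ or $(\beta,M)$. Since $\liminf k/(aL)>1$, for large $n$,
\begin{equation}\label{rate}
\cI(k,aL)\ge ck\log\{k/(aL)\}\ge c'k .
\end{equation}
For the upper bound, use (i) with exponent $t=k/L-a$ at each level. This exponent is bounded away from zero. Moreover $\ell=\ell_a(\lceil t\rceil)=O(k\log k/L)=o(k)$, so the construction is defined for large $n$. By \eqref{rate}, the corresponding term of (i) has logarithm
\[
-\cI(k,aL)+\ell\log\{k/(aL)\}+O(1)=-(1+o(1))\,\cI(k,aL).
\]

For the lower bound, iterating \eqref{ratio} gives $g_a(m,k)\ge e^{-aH_m}\mu^k/k!$. Uniformly over $n/2\le m\le n$, we have $H_m=L+O(1)$ and $\mu=(1+o(1))aL$. Stirling's formula and \eqref{rate} give
\[
\log g_a(m,k)\ge-\cI(k,aL)-o(k)=-(1+o(1))\,\cI(k,aL).
\]
Now $\Pr(\cO_\theta)=g_\alpha(n,N)$. At least $n/2$ observations have $K_i=1$ with probability tending to $\Pr(p_1^\theta>1/2)=2^{-\alpha}$. Hence $\Pr(\cO_\psi)\ge c\,g_\beta(\lceil n/2\rceil,M)$ for large $n$. The result follows from
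\[
2\max\{\Pr(\cO_\theta),\Pr(\cO_\psi)\}\le\Delta^*\le\Delta_{r,r'} .\qedhere
\]
\end{proof}

\end{document}
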